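# TRANSFORMATION-KERNEL DENSITY ESTIMATION IN SEVERAL DIMENSIONS: EXACT EXPONENTS AND THE FROBENIUS CONDITION

Claude

*Autonomous unpublished manuscript*

Data are transformed so that one global bandwidth can do the work of locally varying smoothing. We study when this succeeds for compactly supported densities on $\mathbb R^d$ with smoothness $\beta$ along a smooth field of planes and smoothness $\alpha$ across it, where $\alpha<\beta\le2\alpha$. For every compact family of uniformly smooth transformations, we find the exact exponent of the worst-case squared $L^2$ risk. It is attained without knowing the field or the smoothness. No transformation in the family and no symmetric kernel can improve it, even if both are chosen knowing the density and the sample. Locally, some such family attains the minimax rate if and only if the field is integrable. Otherwise a power of $n$ is lost, even when the derivatives of the transformations grow like $n^{o(1)}$. For hyperplane fields of constant twist on small balls, we find the least possible loss, and show that polynomially growing derivatives remove it when $\beta<2\alpha$.

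*Keywords and Phrases:* Anisotropic smoothness; Frobenius theorem; global bandwidth; minimax rate; optimal transformation

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. Given a diffeomorphism $g$ and a kernel $K$, the transformation-kernel density estimator (TKDE) is

$$\hat f_{g,K}(x)=|\det Dg(x)|\;n^{-1}\sum_{i=1}^nK\{g(x)-g(X_i)\}.\tag{1.1}$$

Here $K$ may be any real even function in $L^2(\mathbb R^d)$, so a bandwidth or bandwidth matrix is part of $K$. The sum in (1.1), divided by $n$, is an ordinary kernel estimator of the density $f_g$ of $g(X_1)$.

For $d=1$, Wand, Marron and Ruppert (1991) chose $g$ from a parametric family so as to make $f_g$ suit a global bandwidth. Yang and Marron (1999) iterated this choice, and Yang (2000) gave a root-$n$ estimator of the best parameter. Ruppert and Cline (1994) reduced the bias by transforming with an estimated distribution function. Behind this work lies a basic question: is global smoothing after the best transformation as good as any other method?

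On the line, integrating the reciprocal of a local bandwidth produces a transformation that imitates it. In several dimensions the ideal window also has an orientation, which may change from place to place. A transformation can then alter the rate of convergence, but one that aligns all the windows need not exist. We answer the question in this setting, under the following assumptions. Throughout, $B$ is a closed ball.

- A1: $H=(H_x)$ is a $C^\infty$ field of $k$-dimensional subspaces of $\mathbb R^d$, with $1\le k<d$. The orthogonal projection $P_x$ onto $H_x$ is Lipschitz in $x$. Write $P_x^\perp=I-P_x$.
- A2: $0<\alpha<\beta\le2\alpha$. The class $\mathcal F$ consists of the densities $f\le L$ vanishing outside $B$ such that, for each $x\in\mathbb R^d$, some polynomial $p_x$ of degree at most $\beta$ satisfies
$$|f(x+v)-p_x(v)|\le L\{|v|^\beta+|P_x^\perp v|^\alpha\},\qquad v\in\mathbb R^d.\tag{1.2}$$
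The constant $L$ is large enough that some $C^\infty$ density $f_0$, positive inside $B$, meets these requirements with $L/2$.
- A3: $\mathcal G$ is a nonempty set of $C^\infty$ diffeomorphisms of $\mathbb R^d$ with $g(0)=0$, and for every $r$
$$\Lambda_r(\mathcal G)=\sup_{g\in\mathcal G}\sup_x\Big\{\|Dg(x)^{-1}\|+\sum_{j=1}^r\|D^jg(x)\|\Big\}<\infty.$$
- A4: $\mathcal G$ is closed under locally uniform convergence.

A smooth field given only near $B$ can be extended to satisfy A1. For constant $H$, (1.2) is an anisotropic Hölder condition. The restriction $\beta\le2\alpha$ makes overlapping windows comparable when $H$ varies. The normalization $g(0)=0$ does not affect (1.1). By A3–A4, $\mathcal G$ is compact for locally uniform convergence of all derivatives, but it need not be finite dimensional.

Rates for fixed directions of smoothness are well known [see Goldenshluger and Lepski (2011)]. Ammous, Dedecker and Duval (2023) adapt to an unknown linear change of coordinates by thresholding the empirical characteristic function. Le Pennec and Mallat (2005) exploit curved directions in the plane by warping. Conditions of the type (1.2) occur in Folland and Stein (1982) and in Dahmen, Dekel and Petrushev (2010). A related obstruction to coordinate changes arises in quantization [Bucklew (1981)]. We know of no earlier determination of the best exponent of (1.1) for varying directions.

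Section 2 gives the exponent for each family $\mathcal G$ and an estimator that attains it. Section 3 asks how far the exponent can be raised by changing the family, which is where integrability enters. Section 4 contains the proofs.

## 2. ASYMPTOTICS AND AN ADAPTIVE ESTIMATOR

Write $\|\cdot\|$ for the $L^2$ norm of a function, and for $0\le\rho\le k$ put

$$\gamma(\rho)=\frac{2}{2+(k-\rho)/\beta+(d-k+\rho)/\alpha}.\tag{2.1}$$

This function is strictly decreasing. It is the usual anisotropic exponent after $\rho$ of the $k$ smooth directions have been made rough. The benchmark is attained by windows that follow $H$.

**THEOREM 1** *Under A1–A2, $\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|^2\asymp n^{-\gamma(0)}$, where the infimum is over all estimators.*

A transformation carries $H_x$ to $Dg(x)H_x$. A vector $\eta$ is normal to this plane exactly when

$$F_g(x,\eta)=P_x\,Dg(x)^T\eta$$

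vanishes. Define the *turning rank* by

$$\rho(g)=\max\{\operatorname{rank}\partial_xF_g(x,\eta):x\in B,\ F_g(x,\eta)=0\},\qquad\rho(\mathcal G)=\min_{g\in\mathcal G}\rho(g).\tag{2.2}$$

If $\eta(x)$ is a normal field, differentiation gives $(\partial_xF_g)v=-F_g(x,D\eta\,v)$. Thus $\rho(g)\le k$ counts the directions in which a normal tilts into the transformed planes. It is zero exactly when those planes are parallel throughout $B$. For $k=d-1$, it is the largest rank of the map sending $x$ to the unit normal of $Dg(x)H_x$.

The main result is that each unit of turning rank costs one smooth direction.

**THEOREM 2** *Under A1–A4, there are $c>0$ and densities $f_n\in\mathcal F$ such that, for a sample from $f_n$, with probability tending to one*

$$\inf_{g\in\mathcal G}\ \inf_K\ \|\hat f_{g,K}-f_n\|^2\ge c\,n^{-\gamma(\rho(\mathcal G))}.\tag{2.3}$$

The infima are taken after the sample is drawn. The bound therefore applies to every selector of transformation, bandwidth and symmetric kernel, including selectors that know the density.

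We now construct an estimator that depends only on $\mathcal G$, $B$ and the data. It uses a second sample of size $n$ to choose $g$; splitting the data in half does not affect rates. Let $\mathcal N$ be a smallest $1/n$-net of $\mathcal G$ in $C^1(B)$, and put

$$u_n=\log|\mathcal N|+\log^2n,\qquad\hat\phi_g(\xi)=n^{-1}\sum_{j=1}^ne^{i\xi\cdot g(X_j)},\qquad\phi_g=E\hat\phi_g.$$

The first step chooses a kernel for each $g\in\mathcal N$ by block thresholding, in the manner of Hall, Kerkyacharian and Picard (1998). Consider the cubes $Z$ of side $u_n$, centered on $u_n\mathbb Z^d$, that meet $\{|\xi|\le n\}$. Retain those with $\int_Z|\hat\phi_g|^2\ge9|Z|/n$. Let $\tilde f_g$ be (1.1) with the kernel whose Fourier transform is the indicator of the retained cubes. This kernel is real and even.

The second step is a minimum distance rule [compare Devroye and Lugosi (2001)]. Let $\mathcal E$ consist of the nonzero differences $\tilde f_g-\tilde f_{g'}$, normalized in $L^2$. Divide the second sample into $\lceil32u_n\rceil$ equal groups, discarding any remainder. For $e\in\mathcal E$, let $\hat\mu(e)$ be the median of the group averages of $e$. Choose $\hat g\in\mathcal N$ to minimize

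$$\max_{e\in\mathcal E}|\langle\tilde f_g,e\rangle-\hat\mu(e)|,$$

where an empty maximum is zero.

The risk is controlled by the cone of normals

$$\mathcal C_g=\{\eta:F_g(x,\eta)=0\text{ for some }x\in B\}.$$

**THEOREM 3** *Assume A1–A4. If some $g\in\mathcal G$ and some real $\rho\in[0,k]$ satisfy*

$$\operatorname{vol}\{\eta:|\eta|\le1,\ \operatorname{dist}(\eta,\mathcal C_g)\le\delta\}=O(\delta^{k-\rho})\quad\text{as }\delta\to0,\tag{2.4}$$

*then $\sup_{\mathcal F}E\|\tilde f_{\hat g}-f\|^2=O(n^{-\gamma(\rho)})$. Without assuming (2.4),*

$$\sup_{f\in\mathcal F}E\|\tilde f_{\hat g}-f\|^2=n^{-\gamma(\rho(\mathcal G))+o(1)}.\tag{2.5}$$

Condition (2.4) holds whenever $\mathcal C_g$ lies in a subspace of dimension $d-k+\rho$. Hence, under A1–A4, a family attains the minimax rate if and only if one of its members makes the planes parallel on $B$. The proof also shows that the selection step costs only a factor three and an additive $n^{-1/2+o(1)}$ in $L^2$ norm.

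## 3. THE BEST POSSIBLE TRANSFORMATION

Let $T_1,\dots,T_k$ be a local orthonormal frame of $H$. For $\omega\perp H_x$, form the antisymmetric matrix of Lie brackets

$$\big(\omega\cdot[T_i,T_j](x)\big)_{i,j\le k}.\tag{3.1}$$

Its rank does not depend on the frame. Let $2m(x)$ be the largest rank as $\omega$ varies. We call $m(x)$ the *twist* and put $m=\max_{x\in B}m(x)$. The Frobenius integrability condition on $B$ is $m=0$.

**THEOREM 4** *Assume A1–A2.*

*(a) Every $C^\infty$ diffeomorphism has $\rho(g)\ge m$. Moreover, let $\mathcal G_n$ satisfy A3 with $\Lambda_r(\mathcal G_n)=n^{o(1)}$ for each $r$. Then there are $f_n\in\mathcal F$ such that, with probability tending to one,*

$$\inf_{g\in\mathcal G_n}\inf_K\|\hat f_{g,K}-f_n\|^2\ge n^{-\gamma(m)-o(1)}.$$

*(b) Suppose the twist has the constant value $m$ near a point, and that $m=0$, or $k=2$, or $k=d-1$. If $B$ is a sufficiently small ball about that point, there is a $g$ satisfying A3 for which $\rho(g)=m$ and (2.4) holds with $\rho=m$. Every family that satisfies A3–A4 and contains $g$ then has rate exactly $n^{-\gamma(m)}$.*

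In the plane the twist is always zero, so locally a suitable transformation attains the minimax rate. Failure begins in dimension three. The following rates hold on small balls when $d=3$, $k=2$, $\alpha=1$ and $\beta=2$, with the best kernel in each case.

| Planes $H_x$ | No transformation | Best family under A3–A4 | Minimax |
|---|---|---|---|
| Tangent to concentric spheres (away from the center) | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $dx_3=x_1dx_2-x_2dx_1$ | $n^{-2/5}$ | $n^{-4/9}$ | $n^{-1/2}$ |

The growth condition in Theorem 4(a) cannot be relaxed to polynomial growth, even for transformations that depend on neither $f$ nor the data.

**THEOREM 5** *Assume A1–A2 with $k=d-1$ and $\beta<2\alpha$. Let the twist be constant near a point, and let $B$ be a sufficiently small ball about it. There are nonrandom diffeomorphisms $g_n$ and even kernels $K_n$ with*

$$\sup_{f\in\mathcal F}E\|\hat f_{g_n,K_n}-f\|^2=O(n^{-\gamma(0)}).$$

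*On $B$, the matrix $(Dg_n)^{-1}$ and each derivative of $g_n$ are bounded by powers of $n$.*

These maps nearly tear the support into many pieces and straighten each piece separately. We do not determine the least power of $n$ required, or the least turning rank outside the cases in Theorem 4(b). We also make no claim that the search over $\mathcal N$ is computationally practical.

## 4. PROOFS

Put $\kappa=\beta/\alpha\in(1,2]$ and $Q(\rho)=k-\rho+\kappa(d-k+\rho)$. When working with a given $\rho$, we take

$$h=n^{-1/(2\beta+Q(\rho))},\qquad\text{so that}\qquad h^{2\beta}=n^{-1}h^{-Q(\rho)}=n^{-\gamma(\rho)},\quad h^{-\kappa}=o(n).\tag{4.1}$$

Positive constants $c,C$ may change from line to line, and $n$ is large. Let $K^*$ be the Fourier transform of $K$, which is real. A change of variables and Plancherel's theorem give

$$\inf_x|\det Dg|\;\|K^*\hat\phi_g-\phi_g\|^2\le(2\pi)^d\|\hat f_{g,K}-f\|^2\le\sup_x|\det Dg|\;\|K^*\hat\phi_g-\phi_g\|^2.\tag{4.2}$$

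We use two standard facts. First, for $r\ge2$, a family satisfying A3 has an $\epsilon$-net in $C^1(B)$ of log-cardinality at most $C_r(\Lambda_r/\epsilon)^{d/(r-1)}$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. Since $r$ is arbitrary, this is $n^{o(1)}$ when $\epsilon$ is a fixed power of $1/n$ and every $\Lambda_r$ is $n^{o(1)}$. In particular, $u_n=n^{o(1)}$.

The second fact is Talagrand's inequality [Massart (2000)]. Let $S=\sup_t|n^{-1}\sum_it(X_i)-Et(X_1)|$, over a countable class with $|t|\le b$ and $Et(X_1)^2\le v$. With probability at least $1-2e^{-u}$,

$$|S-ES|\le\tfrac12ES+C\big(\sqrt{vu/n}+bu/n\big),\tag{4.3}$$

where $C$ is absolute. The norms to which we apply it are such suprema, by duality and separability.

### 4.1. Perturbations and the Minimax Rate

Fix a ball $B''$ compactly contained in the interior of $B$, and put $A_x=hP_x+h^\kappa P_x^\perp$. Since $\|P_z^\perp P_x\|\le C|x-z|$ and $\kappa\le2$,

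$$\|A_z^{-1}A_x\|=O(1)\quad\text{when }|x-z|=O(h).\tag{4.4}$$

Let $\psi$ be a nonzero $C^\infty$ function supported in the open unit ball. For each $z\in5h\mathbb Z^d\cap B''$, take a cubic lattice of spacing $3h^\kappa$ through $z$ in $z+H_z^\perp$. To each of its points $x_j$ within distance $h$ of $z$, attach

$$\psi_j(x)=\psi\{A_z^{-1}(x-x_j)\}.$$

These functions have disjoint supports. The number attached to each $z$ is of order $h^{d-Q(0)}$, and the total number is $N\asymp h^{-Q(0)}$. Let $\mu=\int\psi_j=h^{Q(0)}\int\psi$.

**LEMMA 4.1** *If $a=a_0h^\beta$ with $a_0>0$ small enough, then for small $h$ and all $\varepsilon\in[-1,1]^N$,*

$$f_\varepsilon=f_0+a\sum_j\varepsilon_j(\psi_j-\mu f_0)\in\mathcal F.$$

*Proof* The function $f_\varepsilon$ integrates to one and is nonnegative for small $h$. Its coefficient of $f_0$ is $1+O(a)$. It thus suffices to prove (1.2), with a fixed constant, for $h^\beta\Psi$, where $\Psi=\sum\varepsilon_j\psi_j$.

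Fix $x$. By (4.4), each derivative of $s\mapsto\Psi(x+A_xs)$ is uniformly bounded on $|s|\le1$. Split $s=(s_1,s_2)$ along $H_x$ and $H_x^\perp$, and put $R=|s_1|^\beta+|s_2|^\alpha$. A monomial of degrees $i,j$ in $s_1,s_2$ is at most $R^{i/\beta+j/\alpha}$ in absolute value.

From the Taylor polynomial of degree $\lfloor\beta\rfloor$, keep the monomials with $i/\beta+j/\alpha<1$. For $|s|\le1$, the discarded monomials and the remainder are $O(R)$. For $|s|>1$, we have $R\ge c$, so $\Psi$ and the kept monomials are $O(R)$. Finally, $h^\beta R\le|v|^\beta+|P_x^\perp v|^\alpha$ for $v=A_xs$. Q.E.D.

*Proof of Theorem 1* Take $\rho=0$ in (4.1). Let $K_0$ be a bounded, compactly supported kernel that reproduces polynomials of degree at most $\beta$. Use the balloon estimator [see Terrell and Scott (1992)]

$$1_B(x)\,(n\det A_x)^{-1}\sum_iK_0\{A_x^{-1}(X_i-x)\}.$$

Its bias is $O(h^\beta)$ by (1.2), and its variance is $O(n^{-1}h^{-Q(0)})$.

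For the lower bound, use Lemma 4.1 with $\int\psi=0$ and $\varepsilon_j=\pm1$. Densities that differ in one sign have squared $L^2$ distance of order $1/n$ and $\chi^2$ divergence $O(1/n)$. Assouad's lemma [Tsybakov (2009), Theorem 2.12] gives risk at least $cN/n\asymp h^{2\beta}$. Q.E.D.

### 4.2. The Lower Bounds

Theorems 2 and 4(a) follow from one proposition. Fix a ball $B'$ compactly contained in the interior of $B$. In this subsection, $x\lesssim y$ means $x\le C\Lambda^Cy$, with $C$ independent of $n$, $g$ and $\Lambda$.

**PROPOSITION 4.1** *Assume A1–A2. Let $\rho\in\{0,\dots,k\}$, and let $\mathcal G_n$ satisfy A3 with every $\Lambda_r(\mathcal G_n)=n^{o(1)}$. Let $\Lambda=n^{o(1)}$ with $\Lambda\ge\Lambda_3(\mathcal G_n)$. Suppose that each $g\in\mathcal G_n$ has a zero $(x_0,\eta_0)$ of $F_g$ with $x_0\in B'$ and $|\eta_0|=1/2$, at which $\partial_xF_g$ has at least $\rho$ singular values of size $1/\Lambda$ or more. Then there are $f_n\in\mathcal F$ such that, with probability tending to one,*

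$$\inf_{g\in\mathcal G_n}\inf_K\|\hat f_{g,K}-f_n\|^2\gtrsim n^{-\gamma(\rho)}.$$

*Proof* We first find one density whose spectrum is spread thinly under every transformation. We then show that no symmetric kernel can recover such a spectrum. Use Lemma 4.1 with $\psi\ge0$ and with $B'$ compactly contained in the interior of $B''$. Put $\delta=h^{\kappa-1}$.

*Step 1: a volume estimate.* Fix $g$. The derivative $\partial_xF_g$ has Lipschitz constant $\lesssim1$ on $B\times\{|\eta|\le1\}$. Choose $r\gtrsim1$ so small that it differs from its value at $(x_0,\eta_0)$ by at most $1/(2\Lambda)$ when $|x-x_0|\le r$ and $|\eta-\eta_0|\le r$. Require also that $r\le1/4$ and that the ball of radius $2r$ about $x_0$ lies in $B''$. For $|\eta-\eta_0|\le r$, put

$$V(\eta)=\operatorname{vol}\{x:|x-x_0|\le r,\ |F_g(x,\eta)|\le\delta\}.$$

We claim that

$$V(\eta)\lesssim\delta^\rho,\qquad\int_{|\eta-\eta_0|\le r}V(\eta)\,d\eta\gtrsim\delta^k.\tag{4.5}$$

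On some $\rho$-dimensional subspace, $\partial_xF_g(x_0,\eta_0)$ multiplies lengths by at least $1/\Lambda$. On each translate of this subspace, within the ball about $x_0$, we therefore have $|F_g(x,\eta)-F_g(x',\eta)|\ge|x-x'|/(2\Lambda)$. The set defining $V$ meets each translate in a set of diameter at most $4\Lambda\delta$. Fubini's theorem gives the first bound.

For the second, note that the null space of $F_g(x,\cdot)$ has codimension $k$ and contains $\eta_0-Dg(x)^{-T}F_g(x,\eta_0)$. This point is within $r/2$ of $\eta_0$ for all $x$ in a ball of radius $\gtrsim1$ about $x_0$. Every $\eta$ within $\delta/\Lambda$ of the null space has $|F_g(x,\eta)|\le\delta$. Integrating first in $\eta$ proves (4.5).

*Step 2: spreading of the spectrum.* For $\tau\in(0,1]$, let

$$\Xi_g=\{\xi=\tau h^{-\kappa}\eta:|\eta-\eta_0|\le r\}.$$

Take such a $\xi$, a point $x$ counted by $V(\eta)$, and a nearest point $z$ of $5h\mathbb Z^d$ to $x$. Let $x',x''$ lie in the support of one $\psi_j$ attached to $z$. By (4.4), $v=x'-x''$ satisfies $|v|\le2h$ and $|P_x^\perp v|\le Ch^\kappa$. Expanding $g$ about $x$ gives

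$$|\eta\cdot\{g(x')-g(x'')\}|\le|F_g(x,\eta)||v|+\Lambda|P_x^\perp v|+C\Lambda h^2\lesssim h^\kappa.$$

We can thus fix $\tau\gtrsim1$ so that $\xi\cdot g$ varies by at most $1/2$ on that support. Then $|\int\psi_je^{i\xi\cdot g}|\ge\mu/2$. Integration by parts in the variable $g(x)$ gives

$$\Big|\int f_0e^{i\xi\cdot g}\Big|\lesssim|\xi|^{-1},\tag{4.6}$$

so this integral tends to zero uniformly on $\Xi_g$.

Consequently $c_j(\xi)=\int(\psi_j-\mu f_0)e^{i\xi\cdot g}$ has modulus at least $\mu/4$ for these indices. There are at least $V(\eta)/(5h)^d$ such points $z$, and hence at least $cV(\eta)/\mu$ such indices. Therefore

$$\Sigma(\xi):=a^2\sum_j|c_j(\xi)|^2\ge ca^2\mu V(\eta).$$

By (4.1), $a^2\mu\delta^\rho\asymp1/n$. The first part of (4.5) then gives $\min(\Sigma,1/n)\gtrsim a^2\mu V$, and the second gives

$$\int_{\Xi_g}\min(\Sigma,1/n)\gtrsim a^2\mu h^{-\kappa d}\delta^k\asymp h^{2\beta}.\tag{4.7}$$

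*Step 3: one density for all transformations.* Let the $\varepsilon_j$ be independent and uniform on $[-1,1]$, and compute $\phi_g$ under $f_\varepsilon$. For fixed $\xi$, it is a constant plus $a\sum\varepsilon_jc_j$. Thus $E|\phi_g|^2\ge\Sigma/3$ and $E|\phi_g|^4\le C(E|\phi_g|^2)^2$. By the Paley–Zygmund inequality and (4.7),

$$W_g=\int_{\Xi_g}\min(|\phi_g|^2,1/n)\qquad\text{satisfies}\qquad EW_g\gtrsim h^{2\beta}.$$

Disjointness of the supports and $N\mu\asymp1$ give $\|f_\varepsilon-f_{\varepsilon'}\|\le Ca\sqrt\mu\,|\varepsilon-\varepsilon'|$. By Plancherel's theorem, $\sqrt{W_g}$ is therefore Lipschitz in $\varepsilon$, with constant $\lambda\lesssim a\sqrt\mu$.

The vector $\varepsilon$ is a 1-Lipschitz image of a standard normal vector. Gaussian concentration [Ledoux (2001)] yields

$$P\{|\sqrt{W_g}-E\sqrt{W_g}|>t\}\le2e^{-t^2/(2\lambda^2)}.$$

Since $\mu$ is of the order of a negative power of $n$, the variance of $\sqrt{W_g}$ is $o(EW_g)$. It follows that $W_g\gtrsim h^{2\beta}$ except with probability $\exp(-n^c)$.

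Take an $n^{-d-3}$-net $\mathcal M$ of $\mathcal G_n$ in $C^1(B)$, with $\log|\mathcal M|=n^{o(1)}$. By a union bound, some $\varepsilon$ has $W_g\gtrsim h^{2\beta}$ for all $g\in\mathcal M$. Fix $f_n=f_\varepsilon$. From now on only the sample is random.

*Step 4: a symmetric kernel cannot correct a phase.* Fix $g\in\mathcal M$ and drop it from the notation. On $\Xi$ define

$$w=\frac{n^{-1/2}|\phi|}{|\phi|^2+1/n},\qquad U=\int_\Xi\frac{|\phi|^2/n}{|\phi|^2+1/n}\ge W/2,$$

and put $w=0$ elsewhere. The quantity $U$ is a version of the ideal kernel risk of Watson and Leadbetter (1963). Direct calculation gives

$$w\le\tfrac12,\qquad\|w\phi\|^2\le U,\qquad\|w\|^2\le nU,\qquad\int w|\phi|=\sqrt n\,U.\tag{4.8}$$

Because $K^*$ is real, $\operatorname{Im}\{\overline{\hat\phi}(K^*\hat\phi-\phi)\}=\operatorname{Im}(\bar\phi\hat\phi)$. Hence, simultaneously for all kernels,

$$S_1:=\int w\,|\operatorname{Im}(\bar\phi\hat\phi)|\le\|w\hat\phi\|\,\|K^*\hat\phi-\phi\|.\tag{4.9}$$

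Where $\phi(\xi)\ne0$, the ratio $\operatorname{Im}(\bar\phi\hat\phi)/|\phi|$ is the average of the centered variables $\sin\{\xi\cdot g(X_j)-\arg\phi(\xi)\}$. Their variance is at least $(1-|\phi(2\xi)|)/2$. This is at least $1/4$ on $\Xi$, by (4.6) and $\int|f_n-f_0|=O(a)$. Comparison of second and fourth moments shows that the mean absolute value of the average is at least $cn^{-1/2}$. Thus $ES_1\ge cU$.

The variable $S_1$ is the supremum of the centered empirical process indexed by

$$x\mapsto\int b(\xi)w(\xi)\operatorname{Im}\{\overline{\phi(\xi)}e^{i\xi\cdot g(x)}\}\,d\xi,\qquad-1\le b\le1.$$

By (4.8) and Plancherel's theorem, these functions are bounded by $\sqrt nU$ and have second moments $\lesssim U$. Similarly, $S_2=\|w(\hat\phi-\phi)\|$ is such a supremum over functions bounded by $\sqrt{nU}$ with second moments $\lesssim1$, and $ES_2\le\sqrt U$.

Apply (4.3) with $u=\log|\mathcal M|+\log n=n^{o(1)}$. As $nU\gtrsim h^{-Q(\rho)}$, the last term of (4.3) is $o(U)$ for $S_1$ and $o(\sqrt U)$ for $S_2$. With probability tending to one, for all $g\in\mathcal M$,

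$$S_1\ge cU,\qquad\|w\hat\phi\|\le\|w\phi\|+S_2\le3\sqrt U.\tag{4.10}$$

Now let $g'\in\mathcal G_n$, and let $g$ be a nearest net point. On $\Xi_g\subset\{|\xi|\le n\}$, replacing $g$ by $g'$ changes $\phi$ and $\hat\phi$ by at most $n^{-d-2}$. Keep the weight $w$ of $g$. The two quantities bounded in (4.10) then change by $O(n^{-2})$, which is negligible since $nU\to\infty$. Inequality (4.9) holds for $g'$ with this weight, so

$$\|K^*\hat\phi_{g'}-\phi_{g'}\|^2\ge cU\gtrsim h^{2\beta}$$

for every $K$. The proposition follows from (4.2). Q.E.D.

*Proof of Theorem 2* Let $\rho=\rho(\mathcal G)$. Rank is lower semicontinuous, and the normal spaces vary continuously. Each $g\in\mathcal G$ therefore has a zero $(x_0,\eta_0)$ of $F_g$ at which $\partial_xF_g$ has rank at least $\rho$, with $x_0$ interior to $B$ and $|\eta_0|=1/2$.

For $g'$ near $g$ in $C^2(B)$, use the same $x_0$ and normalize $Dg'(x_0)^{-T}Dg(x_0)^T\eta_0$. The singular values vary continuously with $g'$. A finite subcover of $\mathcal G$ supplies a fixed $B'$ and a fixed $\Lambda$ for Proposition 4.1. Q.E.D.

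*Proof of Theorem 4(a)* The commutator argument below is the one used to bound characteristic sets of hypersurfaces [see Balogh (2003)]. Fix an interior point $x_0$ of $B$ and a unit vector $\omega\perp H_{x_0}$ at which (3.1) has rank $2m$.

Given $g$, put $\eta_0=tDg(x_0)^{-T}\omega$, with $t>0$ chosen so that $|\eta_0|=1/2$. For $\varphi=\eta_0\cdot g$, we have $F_g(\cdot,\eta_0)=\sum_i(T_i\varphi)T_i$, which vanishes at $x_0$. The restriction of its derivative to $H_{x_0}$ has matrix $M_{ij}=T_jT_i\varphi(x_0)$, and

$$M_{ji}-M_{ij}=t\,\omega\cdot[T_i,T_j](x_0).$$

Hence $2\operatorname{rank}M\ge2m$, which proves $\rho(g)\ge m$.

For $m\ge1$, Weyl's inequality for singular values gives $2\sigma_m(M)\ge\sigma_{2m-1}(M^T-M)\ge ct$, with $c$ independent of $g$. Also $t\ge1/(2\|Dg(x_0)^{-1}\|)$. Proposition 4.1 therefore applies with $\rho=m$ and $\Lambda=C\Lambda_3(\mathcal G_n)$. For $m=0$, its condition on singular values is empty. Q.E.D.

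### 4.3. The Upper Bounds

**LEMMA 4.2** *Assume A1–A3. Uniformly in $f\in\mathcal F$ and $g\in\mathcal G$, the density $f_g$ is bounded and satisfies (1.2), with a larger constant, for the Lipschitz field $\tilde H_{g(x)}=Dg(x)H_x$. Moreover, for $h\le1$,*

$$\int_{\mathbb R^d\setminus\Omega_g}|\phi_g|^2\le Ch^{2\beta},\qquad\Omega_g=\{\xi:|\xi|\le2h^{-\kappa},\ \operatorname{dist}(\xi,\mathcal C_g)\le2/h\}.$$

*Proof* Let $\tilde P$ denote projection onto $\tilde H$. It is Lipschitz by A1 and A3. The polynomials $p_x$ are uniformly bounded on the unit ball, so their coefficients are bounded.

For $y=g(x)$ and $|s|\le1$, the increment $v=g^{-1}(y+s)-x$ satisfies $|v|\le C|s|$ and $|P_x^\perp v|\le C(|\tilde P_y^\perp s|+|s|^2)$. Since $2\alpha\ge\beta$, the Taylor polynomial of degree $\lfloor\beta\rfloor$ in $s$ of $p_x(v)|\det D(g^{-1})(y+s)|$ gives (1.2) for $|s|\le1$. For $|s|>1$ the inequality is automatic. Call this polynomial $\tilde p_y$.

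Let $\chi$ be a Schwartz function with $\|\chi\|=1$ whose Fourier transform is supported in the unit ball. Put $\chi_y(z)=h^{-d/2}\chi\{(z-y)/h\}$ and

$$I(y)=\int_{\operatorname{dist}(\xi,\mathcal C_g)>1/h}|(f_g\chi_y)^*(\xi)|^2\,d\xi.$$

By Plancherel's theorem, $\int|(f_g\chi_y)^*|^2dy$ is the convolution of $|\phi_g|^2$ with a probability density supported in the ball of radius $1/h$. Hence

$$\int_{\operatorname{dist}(\xi,\mathcal C_g)>2/h}|\phi_g|^2\le\int I(y)\,dy.$$

Let $y'$ be a point of $g(B)$ nearest to $y$, and put $t=|y-y'|$. Write $z=y+v+s$ with $s\in\tilde H_{y'}$ and $v\perp\tilde H_{y'}$. Every frequency counted by $I(y)$ has $|\tilde P_{y'}\xi|>1/h$. For fixed $v$, the function $s\mapsto\tilde p_{y+v}(s)\chi_y(y+v+s)$ has no such frequencies. Also $|\tilde P_{y+v}^\perp s|\le C(|v|+t)|s|$. Applying Plancherel's theorem on each slice,

$$I(y)\le C\iint\{|s|^{2\beta}+(|v|+t)^{2\alpha}|s|^{2\alpha}\}|\chi_y(y+v+s)|^2\,ds\,dv\le Ch^{2\beta}(1+t/h)^{2\alpha}.$$

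This settles the integral over $g(B)$, where $t=0$.

Outside $g(B)$ we also have $I(y)\le C_M(1+t/h)^{-M}$ for every $M$, by the decay of $\chi$. A weighted geometric mean of the two bounds gives $I(y)\le Ch^{2\beta-1}(1+t/h)^{-d-1}$. Since $\operatorname{vol}\{0<t\le r\}\le C(r+r^d)$, the integral outside $g(B)$ is also $O(h^{2\beta})$.

Finally, repeat the argument with window width $h^\kappa$, the cone $\{0\}$ and the single slice $\mathbb R^d$. Now $I(y)\le Ch^{2\kappa\alpha}=Ch^{2\beta}$, and the same integration bounds the contribution of $|\xi|>2h^{-\kappa}$. Q.E.D.

*Proof of Theorem 3* For a cube $Z$, write $\|\cdot\|_Z$ for the $L^2(Z)$ norm, and put $s=(|Z|/n)^{1/2}$. Apply (4.3) to $\|\hat\phi_g-\phi_g\|_Z$. Its mean is at most $s$, and we may take $b=|Z|^{1/2}$, $v=C$ and $u=2u_n$. Since $|Z|=u_n^d$ and $d\ge2$, the norm is at most $2s$ for all cubes considered and all $g\in\mathcal N$, except with probability $O(n^de^{-u_n})$.

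On this event a retained cube has $\|\phi_g\|_Z\ge s$, and a discarded cube has $\|\phi_g\|_Z\le5s$. The squared error on each cube is thus at most $25\min(\|\phi_g\|_Z^2,s^2)$.

Let $g$ satisfy (2.4), and let $g'\in\mathcal N$ be within $1/n$ of it. The unit vectors of $\mathcal C_{g'}$ lie within $C/n$ of $\mathcal C_g$. The cubes meeting $\Omega_{g'}$ are therefore contained in

$$\{|\xi|\le3h^{-\kappa},\ \operatorname{dist}(\xi,\mathcal C_g)\le3/h\}.$$

By (2.4), this set has volume $O(h^{-\kappa d+(\kappa-1)(k-\rho)})=O(h^{-Q(\rho)})$. Lemma 4.2, (4.1) and (4.2) give $\|\tilde f_{g'}-f\|^2\le Ch^{2\beta}$.

Now condition on the first sample. Each $e\in\mathcal E$ has variance at most $L$. By Chebyshev's inequality, a group average misses $\langle f,e\rangle$ by more than $\Delta=C\sqrt{u_n/n}$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, all the medians are within $\Delta$ of their targets, except with probability $e^{-2u_n}$.

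Testing on the normalized difference $\tilde f_{\hat g}-\tilde f_{g'}$ shows that its norm is at most twice the selection criterion at $g'$. Hence

$$\|\tilde f_{\hat g}-f\|\le3\|\tilde f_{g'}-f\|+2\Delta\le Ch^\beta.$$

The squared loss is always $O(n^d)$ and $u_n\ge\log^2n$, so the exceptional events contribute negligibly. This proves the first assertion.

For (2.5) we use the quantitative Sard theorem of Yomdin (1983): if a $C^\infty$ map has rank at most $\nu$ on a compact set, then for each $\epsilon>0$ the image of that set is covered by $O(\delta^{-\nu-\epsilon})$ balls of radius $\delta$.

The zeros of $F_g$ form a manifold of dimension $2d-k$, with tangent space $\ker DF_g$. On it, the differential of $(x,\eta)\mapsto\eta$ has kernel $\ker\partial_xF_g\times\{0\}$. Its rank over $B$ is therefore at most $d-k+\rho(g)$. Apply the theorem to the zeros with $x\in B$ and $|\eta|\le2$. This gives (2.4) for every $\rho\in(\rho(g),k]$, and (2.4) is trivial for $\rho=k$. The upper bound in (2.5) follows, and Theorem 2 supplies the lower bound. Q.E.D.

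*Proof of Theorem 4(b)* In each case there are local coordinates in which $H$ contains $k-m$ coordinate directions. For $m=0$, this is the Frobenius theorem. For $k=2$ and $m=1$, straighten one nonvanishing vector field in $H$. For $k=d-1$, the Pfaff–Darboux theorem [Bryant et al. (1991), Chapter II] provides coordinates $(x,y,z,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathbb R^{d-2m-1}$ in which

$$H=\ker(dz-x\cdot dy).\tag{4.11}$$

The $x$ and $w$ directions are then the required ones.

Cut off the nonlinear part of the coordinate map in a small neighborhood, and translate so that $g(0)=0$. The result is a global diffeomorphism $g$ satisfying A3, which agrees with the coordinates near $B$ up to that translation. Its cone $\mathcal C_g$ lies in a subspace of dimension $d-k+m$, so (2.4) holds with $\rho=m$. Theorems 2 and 3 applied to $\{g\}$ give $\rho(g)\le m$, and part (a) gives equality. The same two theorems give the last assertion. Q.E.D.

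*Proof of Theorem 5* By the preceding construction and Lemma 4.2, we may work in the coordinates (4.11), valid near the support. Take $\rho=0$ in (4.1), and put $\ell=h^{\kappa-1}$ and $\sigma=h/\ell=h^{2-\kappa}$. Since $\kappa<2$, there is a fixed integer $M$ with $\sigma^{2M}\le h^{2\beta}$. Define $q$ on the line by

$$q(0)=0,\qquad q'(t)=\sigma^{2M}+\sin^{2M}(\pi t/\ell).$$

Let $\bar q$ equal $q(j\ell)$ on $[j\ell+h,(j+1)\ell-h]$. Join these values by rescaled copies of a fixed smooth monotone step. Then $|\bar q-q|\le C\ell$. Applying $q$ and $\bar q$ coordinatewise to $t\in\mathbb R^m$, define

$$g^{-1}(t,y,s,w)=\big(q(t),\,y,\,s+\bar q(t)\cdot y,\,w\big).$$

This is a diffeomorphism with Jacobian $J=\prod_iq'(t_i)\ge\sigma^{2Mm}$. The stated polynomial bounds on $g$ follow from the formula.

Let $K$ be a product of bounded even kernels supported in $[-1,1]$ that reproduce polynomials of degree less than $R=M(m+1)$. Use bandwidth $h$ in $t,y,w$ and bandwidth $h^\kappa$ in $s$. The risk is the integral of squared bias plus variance on the transformed scale, with weight $1/J$. The integrand vanishes outside a fixed bounded set.

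Since $q'\asymp(\sigma+|\sin(\pi t/\ell)|)^{2M}$, the Jacobian varies by a bounded factor within each window. The variance is thus at most $CJ/(nh^{Q(0)})$, which contributes $O(h^{2\beta})$. The bias is everywhere $O(J)$. Where some $t_i$ is within $2h$ of $\ell\mathbb Z$, we have $J\le C\sigma^{2M}$, so this region also contributes $O(h^{2\beta})$.

At any other point, $\bar q$ is constant on the window. An increment $v$ of $g^{-1}$ from the center of the window satisfies $|v|\le Ch$ and, by (4.11),

$$|P^\perp v|\le|\Delta s+(\bar q(t)-q(t))\cdot\Delta y|\le C(h^\kappa+\ell h)\le Ch^\kappa.$$

By (1.2), $f_g=J\,p(v)+O(Jh^\beta)$ on the window, for a polynomial $p$ with bounded coefficients. The derivatives of order $R$ of $J\,p(v)$ are $O(\ell^{-R})$, so the bias is $O(Jh^\beta+\sigma^R)$. Its contribution is $O(h^{2\beta}+\sigma^{2R-2Mm})=O(h^{2\beta})$. Q.E.D.

## References

Ammous, S., Dedecker, J. and Duval, C. (2023) Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences, arXiv:2305.13572.

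Balogh, Z. M. (2003) Size of characteristic sets and functions with prescribed gradient, *Journal für die Reine und Angewandte Mathematik*, **564**, 63–83.

Bryant, R. L., Chern, S. S., Gardner, R. B., Goldschmidt, H. L. and Griffiths, P. A. (1991) *Exterior Differential Systems*, Springer, New York.

Bucklew, J. A. (1981) Companding and random quantization in several dimensions, *IEEE Transactions on Information Theory*, **27**, 207–211.

Dahmen, W., Dekel, S. and Petrushev, P. (2010) Two-level-split decomposition of anisotropic Besov spaces, *Constructive Approximation*, **31**, 149–194.

Devroye, L. and Lugosi, G. (2001) *Combinatorial Methods in Density Estimation*, Springer, New York.

Folland, G. B. and Stein, E. M. (1982) *Hardy Spaces on Homogeneous Groups*, Princeton University Press.

Goldenshluger, A. and Lepski, O. (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, *The Annals of Statistics*, **39**, 1608–1632.

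Hall, P., Kerkyacharian, G. and Picard, D. (1998) Block threshold rules for curve estimation using kernel and wavelet methods, *The Annals of Statistics*, **26**, 922–942.

Ledoux, M. (2001) *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence.

Le Pennec, E. and Mallat, S. (2005) Sparse geometric image representations with bandelets, *IEEE Transactions on Image Processing*, **14**, 423–438.

Massart, P. (2000) About the constants in Talagrand's concentration inequalities for empirical processes, *The Annals of Probability*, **28**, 863–884.

Ruppert, D. and Cline, D. B. H. (1994) Bias reduction in kernel density estimation by smoothed empirical transformations, *The Annals of Statistics*, **22**, 185–210.

Terrell, G. R. and Scott, D. W. (1992) Variable kernel density estimation, *The Annals of Statistics*, **20**, 1236–1265.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, Springer, New York.

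van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*, Springer, New York.

Wand, M. P., Marron, J. S. and Ruppert, D. (1991) Transformations in density estimation, *Journal of the American Statistical Association*, **86**, 343–361.

Watson, G. S. and Leadbetter, M. R. (1963) On the estimation of the probability density, I, *The Annals of Mathematical Statistics*, **34**, 480–491.

Yang, L. (2000) Root-$n$ convergent transformation-kernel density estimation, *Journal of Nonparametric Statistics*, **12**, 447–474.

Yang, L. and Marron, J. S. (1999) Iterated transformation-kernel density estimation, *Journal of the American Statistical Association*, **94**, 580–589.

Yomdin, Y. (1983) The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen*, **264**, 495–515.
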